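\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Equally spaced sampling in chirp space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a finite sum of band-limited signals modulated by known polynomial chirps, we determine, up to an arbitrarily small enlargement of the spectra, when the samples at the integers give stable reconstruction and when they can be prescribed freely. In particular, reconstruction is stable for all closed spectra in $\R/\Z$ of total measure less than one if and only if the difference of any two phases has an irrational coefficient of degree at least two.
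\end{abstract}

\section{Introduction. Chirps, total bandwidth and equally spaced samples}

Write $e(t)=e^{2\pi it}$, and call the support of $\hat a(\xi)=\int a(x)e(-x\xi)\,dx$ the spectrum of $a\in L^2(\R)$. When the spectrum lies in an interval of length $1/\lambda$, Shannon's theorem gives
\begin{equation}\label{shannon}
\int_{-\infty}^{\infty}|a(x)|^2dx=\lambda\sum_{n\in\Z}|a(n\lambda)|^2 .
\end{equation}
The identity survives multiplication of $a$ by a chirp $e(\varphi(x))$, where $\varphi$ is a real polynomial. For quadratic $\varphi$, that is for linear chirps, this is the sampling theorem of the fractional Fourier transform \cite{Xia}.

A signal with several components,
\begin{equation}\label{signal}
f(x)=\sum_{j=1}^{k}e(\varphi_j(x))\,a_j(x),
\end{equation}
cannot be treated by removing one chirp. The instantaneous frequencies $\varphi_j'(x)$ drift apart, and the bands, folded modulo the sampling rate, keep crossing one another. A count of degrees of freedom in the manner of Landau \cite{Landau} suggests that the rate should be at least the sum of the bandwidths of the envelopes $a_j$. The question is whether any larger rate is enough.

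For constant envelopes the total bandwidth is zero, and every rate suffices for uniqueness if the sampling times are random. Collet \cite{Collet} proved this for almost periodic functions. The version for chirps is the starting point of the present paper.

\begin{theorem}
(Carlen and Vilela Mendes \cite{CM}) Choose one point in each interval $[n\lambda,(n+1)\lambda]$, uniformly and independently. With probability one, no nonzero uniform limit of linear combinations of linear chirps vanishes at all the chosen points.
\end{theorem}

Ferri, Galindo and G\'omez \cite{FGG} have since constructed random uniqueness sets of density zero for polynomial phases. These results do not cover varying envelopes. In fact the points of Theorem 1 fail to sample signals (\ref{signal}) stably, as we show in Section 3.

Stable sampling at the Landau rate is well understood when all phases are linear. Equally spaced samples may then suffer from aliasing, which the irregular sets of Olevskii and Ulanovskii \cite{OU} and the quasicrystals of Matei and Meyer \cite{MM} avoid. The problem of two linear chirps is close to that of \cite{MM}, since both concern spectral projections of two generators of a rotation algebra. If the chirps have periodic ratios on the sampling lattice, the problem reduces to finite matrices, as in multichannel sampling \cite{Papoulis}. We know of no published criterion for equally spaced samples of general sums (\ref{signal}), even with three linear chirps.

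Here such a criterion is obtained for any finite number of known phases, of any degrees, and for known spectra. Suppose that the spectra are intervals and that each difference $\varphi_i(\lambda t)-\varphi_j(\lambda t)$, $i\ne j$, has an irrational coefficient of degree at least two. Then the samples $f(n\lambda)$ determine all the envelopes stably as soon as $1/\lambda$ exceeds the total bandwidth (Theorem \ref{main}). For arbitrary phases, the only further obstructions come from arithmetic progressions and are given by an explicit formula (Theorem \ref{general}). The criterion is exact up to an arbitrarily small enlargement of the spectra. It does not decide the borderline cases, and the proof gives no numerical value for the stability constant.

Several tools are borrowed. Von Neumann dimension was applied to time-frequency independence by Linnell \cite{Linnell}, among others. The use of the rank of a space of functions over a function field resembles Shidlovskii's lemma \cite{Shid}. The passage to limits of translates is Beurling's \cite{Beurling}, and the step from $\ell^\infty$ to $\ell^2$ follows \cite{OU2}.

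\section{A sampling and interpolation criterion in chirp space}

Rescale so that $\lambda=1$, and let $p_1,\dots,p_k$ be the resulting real polynomial phases. For a measurable subset $K$ of $\T=\R/\Z$, let $B(K)\subset\ell^2(\Z)$ consist of the sequences $\int_K h(\xi)e(n\xi)\,d\xi$ with $h\in L^2(K)$. Let $|K|$ be the measure of $K$ and $K^\varepsilon$ its open $\varepsilon$-neighbourhood. For a family $S=(S_1,\dots,S_k)$ of such sets, possibly empty, put
\[
B(S)=\bigoplus_jB(S_j),\qquad |S|=\sum_j|S_j|,\qquad S^\varepsilon=(S_1^\varepsilon,\dots,S_k^\varepsilon).
\]
The samples of (\ref{signal}) are obtained from those of the envelopes by the operator
\[
(Tg)(n)=\sum_{j=1}^k e(p_j(n))\,g_j(n).
\]
We say that $T$ is \emph{stable} on $B(S)$ if $\|Tg\|\ge c\|g\|$ there for some $c>0$. Two phases $p_i,p_j$ are \emph{resonant} if all coefficients of $p_i-p_j$ of degree at least two are rational.

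\begin{theorem}\label{main}
For real polynomials $p_1,\dots,p_k$ the following are equivalent.

(i) No pair $p_i,p_j$ with $i\ne j$ is resonant.

(ii) $T$ is stable on $B(S)$ whenever the $S_j$ are closed and $|S|<1$.

(iii) $TB(S)=\ell^2(\Z)$ whenever the $S_j$ are open and $|S|>1$.
\end{theorem}

To include resonances some notation is needed. Constant terms of the phases play no role, and linear terms only translate the sets $S_j$, so we assume from now on that both have been removed. Resonance divides the indices into classes. In each class $C$ fix a phase $p_C$, and set $w_j(n)=e(p_j(n)-p_C(n))$ for $j\in C$. These sequences are periodic. Let $N$ be a period common to all of them, and write $\Z_N=\Z/N\Z$.

Let $M_C(\xi)$ be the matrix with entries $w_j(r)e(lr/N)$. Its rows are indexed by $r\in\Z_N$, and its columns by the pairs $(j,l)\in C\times\Z_N$ for which $\xi+l/N\in S_j$. Let $M_{C,R}(\xi)$ be the submatrix with rows in $R$. Define
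\begin{equation}\label{Delta}
\Delta(S)=\min_{R\subset\Z_N}\left\{1-\frac{\#R}{N}+\sum_C\int_0^{1/N}\rank M_{C,R}(\xi)\,d\xi\right\}.
\end{equation}
This has the form of the Edmonds--Nash-Williams formula for the rank of a union of matroids \cite{Oxley}. Without resonances one may take $N=1$, and then $\Delta(S)=\min(1,|S|)$.

\begin{theorem}\label{general}
Let the phases be arbitrary real polynomials, normalized as above, and let the $S_j\subset\T$ be measurable.

(a) If $T$ is stable on $B(S)$, then $\Delta(S)=|S|$. If $\Delta(S^\varepsilon)=|S^\varepsilon|$ for some $\varepsilon>0$, then $T$ is stable on $B(S)$.

(b) If $TB(S)=\ell^2(\Z)$, then $\Delta(S)=1$. If $\Delta(S)=1$, then $TB(S^\varepsilon)=\ell^2(\Z)$ for every $\varepsilon>0$.
\end{theorem}

The proof begins by making the origin of time random. Add an auxiliary phase $p_0(t)=t/N$, which records the time modulo $N$. Let $\tau$ be the shift, and let $\Omega$ be the closure, under pointwise convergence, of the shifts of the sequence $(e(p_j(n)))_{0\le j\le k}$.

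By Weyl's theorem \cite{KN}, for a real polynomial $Q$ the means of $e(Q(t))$ over $L$ consecutive integers converge as $L\to\infty$, uniformly in the position of these integers. The limit is zero if $Q-Q(0)$ has an irrational coefficient. Apply this to monomials in the coordinates $u_j(n)$ of $u\in\Omega$. It follows that $\Omega$ carries a unique invariant probability measure, and that for finitely many integer exponents $m_{jn}$,
\begin{equation}\label{weyl}
\E\prod_{j,n}u_j(n)^{m_{jn}}\ne0\quad\Longrightarrow\quad\sum_{j,n}m_{jn}\,p_j(t+n)\in\Q[t]+\R .
\end{equation}
Put $T_ug=\sum_{j=1}^ku_jg_j$.

A subset of $\Z$, a closed subspace of $\ell^2(\Z)^m$ or a bounded operator is called \emph{stationary} if it depends measurably on a stationary process and is shifted along with it. Let $\Pi$ be the orthogonal projection on a stationary subspace $V$, with $m\times m$ blocks $\Pi(n,n')$. The von Neumann dimension of $V$ is
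\[
\dim V=\E\,\tr\Pi(0,0).
\]
It is monotone, additive on orthogonal sums, and zero only if $V=0$ almost surely. One has $\dim B(S)=|S|$. For a stationary set $G$, $\dim\ell^2(G)$ equals $|G|:=\Pr(0\in G)$.

Stationarity gives $\E\tr(U^*U)(0,0)=\E\tr(UU^*)(0,0)$ for a stationary operator $U$. Taking for $U$ the partial isometry in the polar decomposition of a stationary operator $A$ defined on $V$, one obtains
\begin{equation}\label{nullity}
\dim V=\dim\ker A+\dim\overline{AV}.
\end{equation}
For the addition map on $V\oplus V'$ this yields
\begin{equation}\label{modular}
\dim V+\dim V'=\dim(V\cap V')+\dim\overline{V+V'}.
\end{equation}
The main step is to identify (\ref{Delta}) as a dimension.

\begin{theorem}\label{rank}
For all measurable $S_1,\dots,S_k\subset\T$, $\ \dim\overline{T_uB(S)}=\Delta(S)$.
\end{theorem}

Let $G\subset\Z$ be a random set that is jointly stationary with $u$. For $J\subset\{1,\dots,k\}$, let $r_J(G)$ be the dimension of the closed range of
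\[
A:\ g\mapsto 1_G\sum_{j\in J}u_jg_j,\qquad g\in\bigoplus_{j\in J}B(S_j).
\]
By (\ref{nullity}) and (\ref{modular}), $r_J(G)$ increases with $G$ and is subadditive in $J$. When $G,S$ are replaced by $G',S'$, it changes by at most
\begin{equation}\label{lip}
|G\,\triangle\,G'|+\sum_{j\in J}|S_j\,\triangle\,S_j'| .
\end{equation}
The kernel belonging to $G\cup G'$ is the intersection of the kernels belonging to $G$ and $G'$, and the kernel belonging to $G\cap G'$ contains their sum. Hence
\begin{equation}\label{submod}
r_J(G\cup G')+r_J(G\cap G')\le r_J(G)+r_J(G').
\end{equation}
Also, by the spectral theorem,
\begin{equation}\label{usc}
\tr\Pi_{\ker A}(0,0)=\lim_{t\downarrow0}\ \tr\left[t(A^*A+t)^{-1}\right](0,0),
\end{equation}
where the operator in brackets is extended by zero on the orthogonal complement of the domain of $A$. This is a decreasing limit of continuous functions of $(u,G)$, because $A^*A$ is uniformly bounded and strongly continuous in $(u,G)$. So $r_J(G)$ is a lower semicontinuous function of the joint law of $(u,G)$.

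Let $\pi$ be a partition of $\{1,\dots,k\}$ whose blocks are unions of resonance classes. Set
\[
\Phi_\pi(G)=1-|G|+\sum_{J\in\pi}r_J(G),\qquad\mu(\pi)=\min_G\Phi_\pi(G).
\]
The minimum exists because the invariant laws on $\Omega\times\{0,1\}^\Z$ form a compact set.

Choose a reference index in each block, and let $j^*$ be the one in the block of $j$. For $1\le j\le k$ put
\[
q_j=p_j-p_{j^*},\qquad v_j=u_j/u_{j^*},\qquad y_j(n)=v_j(n+1)/v_j(n).
\]
Put also $q_0=p_0$ and $v_0=y_0=u_0$. The processes $v$ and $y$ are ergodic, being factors of $u$. We regard them as random points of the compact group of all $(k+1)$-tuples of unimodular sequences.

\begin{lemma}\label{factor}
The minimum $\mu(\pi)$ is attained by a set $G=\{n:\tau^ny\in\mathcal G\}$, where $\mathcal G$ is a Borel set.
\end{lemma}

\noindent\textbf{Proof:} The left side of (\ref{usc}) is unchanged if the $u_j$, $j\in J$, are multiplied by a common unimodular sequence, or by separate unimodular constants. Thus $\Phi_\pi(G)$ depends only on the joint law of $(y,G)$.

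Take a minimizer $G$. Given $u$, draw $G_1,G_2,\dots$ independently from the conditional law of $G$ given $y$. These sets are jointly stationary with $u$, and each is a minimizer. By (\ref{submod}) the intersection of two minimizers is a minimizer. By (\ref{lip}) so is $\bigcap_iG_i$. Almost surely this intersection equals $\{n:\Pr(n\in G\mid y)=1\}$, which has the required form. $\Box$

\begin{lemma}\label{split}
If $\pi$ is not the partition into resonance classes, it has a strict refinement $\pi'$ into unions of classes with $\mu(\pi')\le\mu(\pi)$.
\end{lemma}

\noindent\textbf{Proof:} \emph{A symmetry.} Let $d$ be the largest degree in which some $q_j$ has an irrational coefficient. By hypothesis $d$ exists and $d\ge2$. Choose a $\Q$-linear map $\psi:\R\to\R$ that vanishes on $\Q$ but not on that coefficient. Let it act on polynomials coefficient by coefficient. This action commutes with integer translations.

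The $(d-1)$st derivative $\ell_j$ of $\psi q_j$ has degree at most one. Call its slope $\theta_j$, and scale $\psi$ so that $|\theta_j|\le1$ for all $j$. The slopes are constant on resonance classes and vanish at the reference indices, but they do not all vanish. Hence they are not constant on some block $J$. Let $\pi'$ be obtained by cutting $J$ into the level sets $J_1,J_2,\dots$ of $\theta$.

The maps
\[
(\sigma_sv)_j(n)=e(s\ell_j(n))\,v_j(n),\qquad s\in\R,
\]
preserve the law of $v$. Indeed, if $\prod v_j(n)^{m_{jn}}$ has nonzero mean, then $\sum m_{jn}(\psi q_j)(t+n)$ is constant by (\ref{weyl}). Differentiating $d-1$ times gives $\sum m_{jn}\ell_j(n)=0$, so $\sigma_s$ fixes this monomial. Every other monomial is multiplied by a constant and keeps mean zero. On $y$, the map $\sigma_s$ acts by $y_j\mapsto e(s\theta_j)y_j$, and this action commutes with $\tau$.

\medskip
\emph{An approximation.} Take $G$ and $\mathcal G$ from Lemma \ref{factor}, and fix $\eta>0$. Approximate $\mathcal G$ in measure by a compact set $\mathcal K$. For $0\le t\le t_0$ put
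\[
G_t(v)=\Big\{n:\ \tau^ny\in\bigcup_{|s|\le t_0-t}\sigma_s\mathcal K\Big\}.
\]
Approximate each $S_j$, $j\in J$, by a finite union of disjoint closed arcs, and then extend each arc by $t$ at both ends. With good approximations and $t_0$ small, the following holds for all $t\le t_0$. The extended arcs have length less than one, those coming from the same $S_j$ are disjoint, and the quantity (\ref{lip}) comparing the new data with $G,S$ is less than $\eta$.

Until the last line of the proof we use the new spectra. Treat each arc as a separate component $i$, which inherits $v_i,\ell_i,\theta_i$ from its index $j$. Lift the arcs to intervals of $\R$. Let $H_t$ be the space of vectors $g=(g_i)$ of functions in $L^2(\R)$ with spectra in the extended intervals. These functions are entire, and (\ref{shannon}) identifies them isometrically with their restrictions to $\Z$. Put
\[
W_t(v)=\Big\{g\in H_t:\ \sum_iv_i(n)g_i(n)=0\ \text{ for all }n\in G_t(v)\Big\}.
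\]
Let $E_t(v)$ be the span of $W_t(v)$ over the field of meromorphic functions, and $\rho_t(v)$ its dimension over that field. Both increase with $t$.

Project a fixed dense sequence of $H_t$ onto $W_t(v)$, and take the first tuple of largest size whose exterior product is not identically zero. This gives a basis of $E_t(v)$ that depends measurably on $v$, so $\rho_t$ and the objects built below from $E_t$ are measurable. Since $\rho_t$ is shift invariant, it is almost surely constant. It is bounded by the number of arcs. We can therefore fix $t<t'$ with $\rho_t=\rho_{t'}=\rho$, and then $E_t=E_{t'}=:E$ almost surely.

\medskip
\emph{The space $E$ splits.} Let $s=t'-t$ and $(Dg)_i(x)=e(-s\ell_i(x))g_i(x)$. Then $DH_t\subset H_{t'}$ and $G_{t'}(\sigma_sv)\subset G_t(v)$. Hence $DW_t(v)\subset W_{t'}(\sigma_sv)$. Since $\sigma_s$ preserves the law of $v$, comparison of dimensions gives
\begin{equation}\label{cov}
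E(\sigma_sv)=DE(v)\qquad\text{almost surely.}
\end{equation}

Consider the reduced row echelon basis of $E$. Let $F_{ii'}$ be the entry in column $i'$ of the row with pivot $i$, and set $F_{ii'}=0$ if $i$ is not a pivot. By Cramer's rule, a nonzero entry is a quotient $F=F_1/F_2$ of functions in $L^2(\R)$ with compact spectra. Titchmarsh's convolution theorem \cite{Levin} says that the least point of the spectrum is additive under multiplication of such nonzero functions. Therefore
\[
\beta(F)=\min\operatorname{spec}F_1-\min\operatorname{spec}F_2
\]
depends only on $F$.

By (\ref{cov}) and uniqueness of the echelon basis,
\[
F_{ii'}(\sigma_sv)=e(s\ell_i-s\ell_{i'})\,F_{ii'}(v).
\]
So the distribution of $\beta(F_{ii'})$ on the event $F_{ii'}\neq0$ is a finite measure on $\R$ that is invariant under translation by $s(\theta_i-\theta_{i'})$. If $\theta_i\ne\theta_{i'}$, this measure must be zero. Almost surely, then, each row of the basis is supported in a single level set of $\theta$.

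Let $V=H_t\cap E$. It is a closed stationary subspace, being defined by the vanishing of the exterior product with a basis of $E$. We have shown that
\begin{equation}\label{direct}
V=V_1\oplus V_2\oplus\cdots,
\end{equation}
where the elements of $V_b$ have nonzero components only on arcs coming from $J_b$.

\medskip
\emph{A count of dimensions.} Call $\sum_iv_i(n)g_i(n)$ the sample of $g$ at $n$. Let $G'$ be the stationary set of those $n\in G_t$ at which every $g\in V$ has sample zero. Sampling on $G_t$ maps $V$ into $\ell^2(G_t\setminus G')$, with kernel $W_t$. We claim that its range is dense.

Fix $n\in G_t\setminus G'$. Consider the bases $g^1,\dots,g^\rho$ of $E$ that lie in $V$ and have zero samples on $G_t\setminus\{n\}$. There are such bases in $W_t$. Choose one for which $g^1\wedge\dots\wedge g^\rho$ vanishes to the least order at $n$.

Suppose the vectors $g^1(n),\dots,g^\rho(n)$ were dependent. After a constant change of basis we would have $g^1(n)=0$. By the Paley--Wiener theorem $g^1(x)/(x-n)$ belongs to $H_t$, and substituting it for $g^1$ would lower the order. So these vectors are independent.

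Every $g\in V$ satisfies $g\wedge g^1\wedge\dots\wedge g^\rho=0$, so $g(n)$ lies in their span. As $n\notin G'$, one of $g^1,\dots,g^\rho$ has a nonzero sample at $n$. The range thus contains the unit vector at $n$, which proves the claim.

Now (\ref{nullity}) gives
\[
\dim V=\dim H_t-r_J(G_t)+|G_t|-|G'| .
\]
On the other hand, the elements of each $V_b$ have zero samples on $G'$, so (\ref{direct}) gives
\[
\dim V\le\dim H_t-\sum_br_{J_b}(G').
\]
The ranks of the other blocks do not increase when $G_t$ is replaced by its subset $G'$. Hence $\Phi_{\pi'}(G')\le\Phi_\pi(G_t)$. Returning to the original data by (\ref{lip}), we find $\mu(\pi')\le\mu(\pi)+2(k+1)\eta$, and $\eta$ is arbitrary. $\Box$

\medskip
\noindent\textbf{Proof of theorem \ref{rank}:} Let $r=\dim\overline{T_uB(S)}$. By (\ref{lip}) and subadditivity, $r\le\Phi_\pi(G)$ for all $\pi$ and $G$. Equality holds when $\pi$ has one block and $G=\Z$. Repeated use of Lemma \ref{split} shows that $r=\mu(\pi)$ for the partition $\pi$ into resonance classes.

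For this partition $y$ takes just $N$ equally likely values, which are the shifts of one periodic sequence. By Lemma \ref{factor} it suffices to minimize over the corresponding shifts $G$ of the sets $R+N\Z$, and for these $|G|=\#R/N$.

To compute $r_C(G)$, remove the common chirp $e(p_C)$. Represent a sequence $f$ by the vector function
\[
\Big(\sum_{n\equiv m\ (\mathrm{mod}\ N)}f(n)e(-n\xi)\Big)_{m\in\Z_N},\qquad 0\le\xi<1/N .
\]
This representation is unitary for the measure $N\,d\xi$. It takes $\sum_{j\in C}w_jg_j$ to $N^{-1}M_C(\xi)$ applied to the vector $(\hat g_j(\xi+l/N))_{j,l}$. Restriction to $R+N\Z$ keeps the rows in $R$. The projection on the closed range therefore acts, for each $\xi$, as the projection on the range of $M_{C,R}(\xi)$. The mean of its $N$ diagonal entries over a period is $\int_0^{1/N}\rank M_{C,R}(\xi)\,d\xi$. Thus $\mu(\pi)=\Delta(S)$. $\Box$

\medskip
Theorem \ref{rank} concerns almost every $u$ and contains no bound. The next lemma supplies a bound that holds for every $u$.

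\begin{lemma}\label{uniform}
Let $K=(K_1,\dots,K_{k'})$ be closed proper subsets of $\T$. Let $(A_ug)(n)=A(u(n))g(n)$, where $A$ is a continuous matrix function with $k'$ columns. Suppose that, for some $\varepsilon>0$, $A_u$ is almost surely injective on $B(K^\varepsilon)$. Then there is $c>0$ such that $\|A_ug\|\ge c\|g\|$ for all $u\in\Omega$ and $g\in B(K)$.
\end{lemma}

\noindent\textbf{Proof:} Take $0<\delta<\varepsilon/3$ so small that each $K_j$ lies in an arc of length less than $1-6\delta$. Let $\mathcal B$ consist of the bounded vector sequences $g$ such that the distribution $\hat g_j$ is supported in $K_j+[-\delta,\delta]$ for each $j$. We first show that $A_u$ is injective on $\mathcal B$ for every $u\in\Omega$.

Suppose $g\in\mathcal B$, $A_ug=0$, $\sup|g|\le1$ and $g_j\ne0$. Then $g_j$ is the restriction to $\Z$ of a function $\gamma$ of exponential type, bounded on $\R$, with spectrum in an interval of length less than $1-3\delta$. Indeed, one may take $\gamma(x)=\sum_n g_j(n)\chi(x-n)$, where $\hat\chi$ is a smooth cutoff equal to one near the lifted support of $\hat g_j$. Any nonzero function of exponential type that is bounded on $\R$ satisfies $\int|\log|\gamma(x)||\,(1+x^2)^{-1}dx<\infty$ \cite{Levin}. Consequently
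\begin{equation}\label{log}
\int_{-L}^L\big|\log|\gamma(x)|\big|\,dx=o(L^2).
\end{equation}

For a large integer $m$ put $L=m/\delta$ and
\[
s_m(x)=\left(\frac{\sin(x/L)}{x/L}\right)^{2m}.
\]
If $P$ is a polynomial of degree less than $m$, then $Ps_m$ is integrable and has spectrum in $[-\delta,\delta]$. So the sequence $h=Ps_mg$ belongs to $B(K^\varepsilon)$, and $A_uh=0$.

Normalize $\max_{[-L,L]}|P|=1$. The inequalities of Remez and Chebyshev \cite{BE} give
\[
1\le(8L/|X|)^{m-1}\sup_X|P|,\qquad |P(x)|\le(2|x|/L)^m\quad(|x|\ge L),
\]
for any $X\subset[-L,L]$ of positive measure. By the first, $|P|\ge16^{-m}$ on $[-L,L]$ outside a set of measure at most $L/2$. On the same interval $s_m\ge2^{-m}$, and by (\ref{log}) $|\gamma|\ge2^{-m}$ outside a set of measure $o(L)$. Therefore, for large $m$, (\ref{shannon}) yields
\[
\|h\|^2\ge\int|Ps_m\gamma|^2dx\ge L\cdot64^{-2m}.
\]
By the second inequality, $|h(n)|\le(2L/|n|)^m$ for $|n|\ge L$, and so
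\[
\sum_{|n|>256L}|h(n)|^2=O(L\cdot128^{-2m}).
\]
For large $m$, the kernel of $A_u$ in $B(K^\varepsilon)$ thus contains a subspace of linear dimension $m$ whose elements all have at least half their squared norm in $|n|\le256L$.

Let $\kappa(u)=\tr\Pi(0,0)$, where $\Pi$ projects on this kernel. Summing over an orthonormal basis of the subspace, we get
\[
\sum_{|n|\le256L}\kappa(\tau^nu)\ge m/2=\delta L/2 .
\]
But $\E\kappa=0$ by hypothesis, and $\kappa$ is a decreasing limit of continuous functions as in (\ref{usc}). Since $\Omega$ has only one invariant measure, the orbit averages of each of these functions converge everywhere to its mean. The orbit averages of $\kappa$ therefore tend to zero, a contradiction.

It follows that, for some constant $C_0$,
\begin{equation}\label{sup}
\sup|g|\le C_0\sup|A_ug|\qquad(u\in\Omega,\ g\in\mathcal B).
\end{equation}
Otherwise there are pairs $(u,g)$ with $\sup|g|=1$ and $\sup|A_ug|\to0$. After shifting, $|g(0)|\ge1/2$. A pointwise limit along a subsequence is then a nonzero element of $\mathcal B$ annihilated by some $A_u$, which we have excluded.

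Finally, take $\phi\in\ell^1(\Z)\cap B([-\delta,\delta])$ with $\phi(0)=1$. For $g\in B(K)$, apply (\ref{sup}) to $\phi(\cdot-n)g$:
\[
|g(n)|^2\le C_0^2\sum_{n'}|\phi(n'-n)|^2\,|(A_ug)(n')|^2 .
\]
Summation over $n$ proves the lemma. $\Box$

\medskip
\noindent\textbf{Proof of theorem \ref{general}:} A lower bound for $T$ on $B(S)$, or for its adjoint, passes to every $T_u$ by shifts and strong limits. If $T$ is stable, all $T_u$ are therefore injective. If $T$ is onto, all $T_u$ are onto. Theorem \ref{rank} and (\ref{nullity}) give the first assertions of (a) and (b).

Suppose $\Delta(S^\varepsilon)=|S^\varepsilon|$. Then $T_u$ is almost surely injective on $B(S^\varepsilon)$. If no $S_j$ is dense, apply Lemma \ref{uniform} with $K_j=\overline{S_j}$. If one of them is dense, then $|S^\varepsilon|=\Delta(S^\varepsilon)\le1$ forces the others to be empty, and $T$ is an isometry. This proves (a).

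Suppose $\Delta(S)=1$, so that $T_uB(S)$ is almost surely dense. Number the nonempty sets $S_1,\dots,S_{k'}$. For $j\le k'$ put $K_j=\T\setminus S_j^\varepsilon$, and let
\[
A_uh=(u_jh_j-u_1h_1)_{j\le k'}.
\]
The set $K_j^\varepsilon$ is disjoint from $S_j$. So if $h\in B(K^\varepsilon)$ and $A_uh=0$, the common value of the sequences $u_jh_j$ is orthogonal to $T_uB(S)$. Almost surely this forces $h=0$, and Lemma \ref{uniform} applies.

Now take $u_j=e(p_j)$, and regard $T$ as an operator on $B(S^\varepsilon)$. Given $z\in\ell^2(\Z)$, write $\bar u_jz=g_j+h_j$ with $g_j\in B(S_j^\varepsilon)$ and $h_j\in B(K_j)$. Then $g=T^*z$ and $u_jh_j-u_1h_1=u_1g_1-u_jg_j$. The lemma bounds $\|h\|$ by a constant times $\|g\|$, and hence $\|z\|$ by a constant times $\|T^*z\|$. So $T$ is onto. $\Box$

\medskip
\noindent\textbf{Proof of theorem \ref{main}:} Under (i), $\Delta(S)=\min(1,|S|)$ for all $S$. For closed sets $|S^\varepsilon|\to|S|$ as $\varepsilon\to0$, so Theorem \ref{general}(a) gives (ii). Open sets with $|S|>1$ contain compact sets of total measure greater than one, together with small neighbourhoods of these. So Theorem \ref{general}(b) gives (iii).

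Conversely, let $p_1,p_2$ be resonant, and take $S_j$ empty for $j>2$. The sequence $w=e(p_2-p_1)$ has period $N$. Fix $0<\eta<1/(2N)$. Multiplication by $w$ maps $B([0,\eta])$ into $B([0,1-1/N+\eta])$. With these two arcs as $S_2$ and $S_1$, one has $|S|<1$ and $T$ has a kernel. So (ii) fails.

Next let $S_1=S_2$ be the complement of $[0,\eta]+N^{-1}\Z$ in $\T$. Then $|S|>1$ and $wB(S_2)\subset B(S_1)$. The range of $T$ lies in $e(p_1)B(S_1)$, so (iii) fails. $\Box$

\medskip
In the stable case the envelopes are recovered from the samples $Tg$ by least squares. An error of norm $\eta$ in the samples causes an error of norm at most $\eta/c$ in $g$.

\section{Fractional Fourier bands, resonances and random sampling}

With the normalization of \cite{CM}, a function whose fractional Fourier transform of angle $\alpha\notin\pi\Z$ is supported in an interval $I$ has the form $e(-x^2\cot\alpha/4\pi)\,a(x)$. Here the spectrum of $a$ lies in an interval of length $|I|/(2\pi|\sin\alpha|)$. Let $f_1,\dots,f_k\in L^2(\R)$ be such functions, with angles $\alpha_j$ and intervals $I_j$. Suppose that
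\[
\frac{\lambda^2(\cot\alpha_i-\cot\alpha_j)}{4\pi}\notin\Q\quad(i\ne j),\qquad\sum_j\frac{|I_j|}{2\pi|\sin\alpha_j|}<\frac1\lambda .
\]
Then Theorem \ref{main} and (\ref{shannon}) give
\[
\sum_j\|f_j\|_2^2\le C\sum_{n\in\Z}\Big|\sum_jf_j(n\lambda)\Big|^2,
\]
with $C$ depending only on $\lambda$, the angles and the intervals.

Part (iii) of Theorem \ref{main} contains an uncertainty principle. Suppose that no two phases are resonant and that $0\ne z\in\ell^2(\Z)$. Let $K_j$ be the closed support of the Fourier transform of $e(-p_j)z$. Then $z$ is orthogonal to every $e(p_j)B(\T\setminus K_j)$, and therefore
\[
|K_1|+\dots+|K_k|\ge k-1 .
\]
For $k=2$ this is analogous to Tao's inequality for cyclic groups of prime order \cite{Tao}.

The intermediate sets $R$ in (\ref{Delta}) cannot be omitted. For irrational $\alpha$ take the phases
\[
0,\qquad n^2/3,\qquad\alpha n^2,\qquad(\alpha+1/3)n^2,
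\]
and let all four spectra equal one arc of length $b<1/3$. There are two classes and $N=3$. For $\xi$ in a subset of $[0,1/3)$ of measure $b$, both matrices have rows proportional to $(1,1)$, $(1,e(1/3))$, $(1,e(1/3))$. For other $\xi$ they have no columns. Hence
\[
\Delta(S)=\min(4b,\ 1/3+2b).
\]
Sampling is stable for $b<1/6$ and unstable for $b>1/6$. The critical total bandwidth is two thirds of the sampling rate, although each class by itself is stably sampled for all $b<1/3$.

We return last to the random points $x_n$ of Theorem 1. Fix a real polynomial $\varphi$ of degree at least two, and a nonzero Schwartz function $a$ with compact spectrum, however narrow. The variables $\varphi(x_n)$ modulo one are independent. Their laws tend to the uniform law as $n\to\infty$, by van der Corput's first derivative estimate. So, almost surely, there are arbitrarily long runs of indices on which $e(\varphi(x_n))$ is arbitrarily close to $1$. Centering $a$ on these runs shows that
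\[
\inf_{m\in\Z}\ \sum_n\big|(1-e(\varphi(x_n)))\,a(x_n-m\lambda)\big|^2=0 .
\]
Thus, at every rate, these points almost surely fail to recover two envelopes stably. The mechanism is that of the negative results of Bass and Gr\"ochenig \cite{BG}.

A single random number does better. Fix phases $\varphi_j$ whose pairwise differences have degree at least two, and intervals containing the spectra of the envelopes. Only countably many steps $\lambda$ produce a resonance. If $\lambda$ is drawn from any distribution without atoms, with $1/\lambda$ above the total length of the intervals, then the samples $f(n\lambda)$ give stable reconstruction with probability one.

\end{document}
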